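\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\now}{\mathtt{now}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\ALG}{\mathcal{A}}
\newcommand{\calI}{\mathcal{I}}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1.}}

\begin{document}

\title{Near-Lossless Submodular Maximization over Sliding Windows:\\ Tight Bounds on Summary Size and Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many items must be extracted from a sliding window to retain a $1-\eps$ fraction of the submodular value of its best $k$ items? In the standard streaming model, with small space, the answer is $\Theta(k/\eps)$. We show that over sliding windows it is $\Theta(k/\eps^{3/2})$ for monotone functions. Our algorithm is deterministic and stores $O(k\eps^{-5/2}\log M)$ items, where $M$ bounds the range of the optimum. This space is optimal even if the output may be arbitrarily large. If the output must be smaller by a suitable constant factor, the space jumps to $\Omega(\sqrt W)$ for windows of length $W$. The algorithm comes from a general reduction to the standard streaming model, which avoids the factor $2$ lost by histogram methods and also covers knapsack and matroid constraints. For non-monotone functions we show that the answer changes to $k/\eps^2$, up to a factor logarithmic in the space.
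\end{abstract}

\section{Introduction}

A summary of a long data stream is often useful only if it reflects the recent data. The sliding window model captures this by asking for a solution among the last $W$ items, using space much smaller than $W$. When the quality of a summary is a submodular function $f$, as in coverage problems and active set selection, the task is to compete with the best $k$ items of the window.

Chen, Nguyen and Zhang~\cite{CNZ16} gave a reduction that turns a $c$-approximate streaming algorithm, for any hereditary constraint, into a $c/(2+\eps)$-approximate sliding window algorithm. Combined with~\cite{BMKK14}, it gives the ratio $1/4-\eps$ for monotone $f$ under a cardinality constraint. Epasto et al.~\cite{ELVZ17} obtained $1/3-\eps$ in space independent of $W$, and $1/2-\eps$ in space proportional to $\sqrt W$. The small-space algorithms adapt smooth histograms~\cite{BO07}. Related methods handle subadditive objectives~\cite{BELVZ19,KR19}, and the reduction in~\cite{KR19} again loses a factor $2$. Better ratios are known for explicitly given set systems~\cite{EMMZ22}, but that approach does not apply to a function given by an oracle.

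With only $k$ items, a loss of one half is unavoidable already in the standard streaming model~\cite{FNSZ23}, and the loss is larger for matroids~\cite{HMM26}. The usual remedy is to allow a larger summary. Offline, the greedy algorithm reaches a $1-\eps$ fraction of the optimum with $O(k\log(1/\eps))$ items~\cite{NWF78}; see~\cite{FK25} for a systematic study of such bicriteria guarantees. In one pass, $O(k/\eps)$ items suffice~\cite{NBEBHC16}. This remedy does not survive the reduction of~\cite{CNZ16}, which yields $1/2$ even for $c=1$. The reason is that a histogram forgets a stretch of the stream once a later stretch is equally valuable, although the two may be valuable for different reasons. We know of no earlier sliding window algorithm that keeps more than half of the optimum of a general submodular function in space polylogarithmic in $W$, whatever the size of its output.

In this work we show that almost all of the value can be kept, and we determine the price. A \emph{$(1-\eps,K)$-approximation} returns at most $K$ items of the window whose value is at least $1-\eps$ times that of the best $k$ items. As in~\cite{CNZ16}, the optimum lies between $1$ and $M$.

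\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $k\ge2$, $0<\eps\le1/32$, $M\ge2$ and $W\ge Ck^2\eps^{-5}\log^3M$. The least space $s$ of a $(1-\eps,K)$-approximation for monotone submodular functions satisfies:
\begin{enumerate}
\item[(a)] If $k\le K\le ck/\eps$, then $s=\Theta(W)$.
\item[(b)] If $Ck/\eps\le K\le ck/\eps^{3/2}$, then $s=\Omega(\sqrt{W/\eps})$ and $s=O(\sqrt{(Wk/\eps)\log M})$. For deterministic algorithms, $s=\Omega(\sqrt{Wk/\eps})$.
\item[(c)] If $K\ge Ck/\eps^{3/2}$, then $s=\Theta(k\eps^{-5/2}\log M)$.
\end{enumerate}
The upper bounds are deterministic. Unless stated otherwise, the lower bounds allow randomization, and they all allow unlimited computation.
\end{theorem}

The main content is part (c) and the lower bound in (b). Together they show that small-space algorithms need summaries larger by a factor $\Theta(1/\sqrt\eps)$ over sliding windows than over ordinary streams. The algorithm in (c) makes $O(\eps^{-1}\log M)$ oracle calls per item. Part (a) concerns ordinary streams and is in the spirit of known lower bounds~\cite{NBEBHC16,FNSZ23}. The upper bound in (b) is a small modification of~\cite{ELVZ17}. A jump to space $\sqrt W$ was recently shown for a different problem, $k$-center~\cite{GHM26}.

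In the standard streaming model, $O(k/\eps)$ items also suffice for non-monotone functions if running time is not an issue (see Section~\ref{sec:nonmono}). Over sliding windows, monotonicity changes the exponent.

\begin{theorem}\label{thm:nonmono}
Let $k\ge2$, $0<\eps\le 1/32$ and $M\ge2$. For nonnegative submodular functions there is a deterministic $(1-\eps,O(k/\eps^2))$-approximation with space $O(k\eps^{-5}\log M)$ and exponential running time. Conversely, if $s\ge2$ and $W\ge Cs(s+k)$ for a suitable absolute constant $C$, then every randomized $(1-\eps,K)$-approximation with space $s$ has $K=\Omega\big(k/(\eps^2\log s)\big)$.
\end{theorem}

The exponent $3/2$ has a simple source. A streaming algorithm started before a given stretch produces $O(k/\eps)$ items that make the stretch nearly redundant, but these items may expire too early. Suppose that we try to replace them by $r$ such sets started after the stretch. The marginal value of one more set decays like $1/r$, which suggests $r=1/\eps$. However, if we have \emph{two} earlier sets, it suffices to make them nearly independent given the later ones. Their dependence is a second difference of $f$ and can be made as small as $1/r^2$, so $r=1/\sqrt\eps$ is enough. Our hard functions make exactly this second-order condition tight.

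\section{Preliminaries}\label{sec:pre}

The stream consists of distinct items $e_1,e_2,\ldots$, and $V$ is the set of all of them. The function $f:2^V\to\mathbb R_{\ge0}$ is submodular and is given by a value oracle. Write $f(A|B)=f(A\cup B)-f(B)$, and $f(e|B)$ for a single item. If $B\subseteq B'$ and $A\cap B'=\emptyset$, then
\[
f(A|B')\le f(A|B)\qquad\text{and}\qquad f(A|B')\le\sum_{e\in A}f(e|B').
\]
For monotone $f$ these hold without the disjointness assumption. In that case $f(A|B)$ is also nonnegative and subadditive in $A$.

A constraint is a family $\calI\subseteq2^V$ of \emph{feasible} sets. It is always \emph{hereditary}, that is, closed under subsets. The default is $\calI=\{S:|S|\le k\}$. At time $\now$ the window consists of the last $\min\{\now,W\}$ items, and $\OPT$ is a feasible subset of the window of largest value. Let $K\ge k$ and $M\geq2$. A $(1-\eps,K)$-approximation must return, at each time at which $1\le f(\OPT)\le M$, a subset $S$ of the window with $|S|\le K$ and $f(S)\ge(1-\eps)f(\OPT)$. A randomized algorithm must do so with probability at least $2/3$ for each fixed input and time.

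As in~\cite{CNZ16,HKMY22}, we measure space in items. An algorithm with space $s$ holds at most $s$ items between arrivals. It may evaluate $f$ on any set of held items together with the arriving one, even if the set is infeasible or contains expired items. Its output must consist of held items, and a discarded item cannot be recovered. Our algorithms keep $O(s)$ further words. Our lower bounds allow unlimited further memory.

We use one outside result, and only for non-monotone functions.

\begin{lemma}[{\cite[Lemma 2.2]{BFNS14}}]\label{lem:bfns}
If $g$ is nonnegative and submodular, and a random set $Z$ contains each item with probability at most $\rho$, then $\mathbb E\,g(Z)\ge(1-\rho)g(\emptyset)$.
\end{lemma}

\section{Algorithms}

\subsection{A Reduction without the Factor Two}\label{sec:reduction}

Until Theorem~\ref{thm:reduction} is proved, $f$ is monotone and takes values in $[0,1]$, and $0<\delta<1$. The reduction needs a streaming algorithm whose output leaves little to be gained.

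\begin{definition}
A set $B$ \emph{$\delta$-absorbs} a set $E$ if $f(A|B)\le\delta$ for every feasible $A\subseteq E$. A deterministic streaming algorithm is \emph{$\delta$-absorbing} if, after each item, it holds a subset of the items read so far that $\delta$-absorbs all of them. We call this subset its \emph{output}.
\end{definition}

Define
\[
I(X;X'|Y)=f(X|Y)-f(X|X'\cup Y).
\]
If $f$ is an entropy, this is conditional mutual information. In that setting the next lemma is a familiar inequality (see, e.g., \cite{HRSV00}). It transfers absorption from two sets $X,X'$ to a third set $Y$.

\begin{lemma}\label{lem:transfer}
For all sets $A,X,X',Y$ we have $f(A|Y)\le f(A|X)+f(A|X')+I(X;X'|Y)$.
\end{lemma}

\begin{proof}
The union of $A\cup X\cup Y$ and $A\cup X'\cup Y$ contains $X\cup X'\cup Y$, and their intersection contains $A\cup Y$. By submodularity and monotonicity,
\begin{align*}
f(A\cup Y)+f(X\cup X'\cup Y)&\le f(A\cup X\cup Y)+f(A\cup X'\cup Y)\\
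&\le f(A|X)+f(X\cup Y)+f(A|X')+f(X'\cup Y).
\end{align*}
Subtract $f(Y)+f(X\cup X'\cup Y)$ from both sides.
\end{proof}

We need to find such a triple with $X$ and $X'$ early and $Y$ late. The following lemma does so in any sufficiently long sequence of sets.

\begin{lemma}\label{lem:find}
Let $r\ge1$ be an integer, let $N=2r^2+r+1$, and let $B_1,\ldots,B_N$ be any sets. With $O(r^2)$ oracle calls we can find indices $i<i'<j<N$ and a set $Y$, which is a union of at most $2r-2$ of the sets $B_{j+1},\ldots,B_N$, such that $I(B_i;B_{i'}|Y)\le1/r^2$.
\end{lemma}

\begin{proof}
Scan the indices from $N$ down to $1$. Mark an index if its set has marginal value greater than $1/r$ with respect to the union of the sets marked so far. Since $0\le f\le1$, at most $r-1$ indices are marked. Thus $\{1,\ldots,N-1\}$ contains at least $2r^2+1$ unmarked indices, and they form at most $r$ runs. Some run contains $2r+1$ consecutive indices $i,\ldots,i+2r$.

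Let $Z$ be the union of the marked sets with index greater than $i$. All their indices exceed $i+2r$. Since $i$ is unmarked, $f(B_i|Z)\le1/r$. Put $Z_r=Z$ and $Z_{h-1}=Z_h\cup B_{i+2h-1}$ for $h=r,\ldots,1$. Then
\[
\sum_{h=1}^r I(B_i;B_{i+2h-1}|Z_h)=f(B_i|Z_r)-f(B_i|Z_0)\le\frac1r,
\]
so some term $h$ is at most $1/r^2$. Take $i'=i+2h-1$, $j=i+2h$ and $Y=Z_h$. This set is a union of at most $(r-1)+(r-h)$ sets, all with index greater than $j$.
\end{proof}

\begin{theorem}\label{thm:reduction}
Suppose that $\ALG$ is a $\delta$-absorbing streaming algorithm for a hereditary constraint, with space $s$ and $\kappa\ge1$ oracle calls per item. Then there is a sliding window algorithm that always returns a subset of the window that $4\delta$-absorbs the window. The subset is a union of fewer than $2\lceil\delta^{-1/2}\rceil$ outputs of $\ALG$. The algorithm uses space $O(s/\delta^{3/2})$ and $O(\kappa/\delta)$ oracle calls per item.
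\end{theorem}

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{a $\delta$-absorbing streaming algorithm $\ALG$}
$r\gets\lceil\delta^{-1/2}\rceil$; \ $N\gets2r^2+r+1$\;
\ForEach{arriving item $e_{\now}$}{
 add the checkpoint $\now$, with a new instance of $\ALG$ and an empty certificate\;
 give $e_{\now}$ to every instance\;
 let $t_1<\cdots<t_u$ be the checkpoints, $B_1,\ldots,B_u$ their outputs, and $Y_1,\ldots,Y_u$ their certificates\;
 \If{$u=N$}{
  apply Lemma~\ref{lem:find} to $B_1,\ldots,B_N$ to obtain $j$ and $Y$\;
  $Y_{j+1}\gets$ a copy of $Y$\;
  delete checkpoint $t_j$ with its instance and certificate, and renumber\;
 }
}
\Return (at query) $B_j\cup Y_j$, where $t_j$ is the first checkpoint in the window
\caption{Sliding windows from absorbing streaming algorithms}
\label{alg:reduction}
\end{algorithm}

Algorithm~\ref{alg:reduction} gives the procedure. Like a histogram, it runs instances of $\ALG$ from several starting times, which we call \emph{checkpoints}. In addition, each checkpoint carries a \emph{certificate}: a fixed set of later items that stands in for the gap before the checkpoint. A checkpoint is deleted only when we have a certificate for the merged gap. The new certificate is computed from scratch, so errors do not accumulate. The length $W$ is not used until the query.

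\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
There are $O(r^2)$ checkpoints. Each has one instance and a certificate made of at most $2r-2$ outputs of $\ALG$. This gives space $O(r^3s)$ and $O(r^2\kappa)$ calls per item.

For correctness, note that the first and last checkpoints are never deleted, so $t_1=1$ and $t_u=\now$. We claim the following invariant for every $j\ge2$:
\begin{quote}
The items of $Y_j$ arrived at time $t_j$ or later, and $Y_j$ $3\delta$-absorbs the items that arrived strictly between $t_{j-1}$ and $t_j$.
\end{quote}
A new checkpoint has an empty gap, so it satisfies the invariant. Suppose that $t_j$ is deleted, and let $i<i'<j$ and $Y$ come from Lemma~\ref{lem:find}. The items of $Y$ arrived at time $t_{j+1}$ or later. Let $A$ be a feasible set of items that arrived strictly between $t_{j-1}$ and $t_{j+1}$. The instances started at $t_i$ and $t_{i'}$ have both read $A$. By Lemma~\ref{lem:transfer},
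\[
f(A|Y)\le f(A|B_i)+f(A|B_{i'})+1/r^2\le3\delta.
\]
No other gap changes, so the invariant is preserved.

At a query, $S=B_j\cup Y_j$ lies in the window. Split any feasible subset $A$ of the window into the items $A_1$ that arrived before $t_j$ and the rest $A_2$. Both parts are feasible, and $A_1$ lies in the gap before $t_j$ (it is empty if $j=1$). Hence $f(A|S)\le f(A_1|Y_j)+f(A_2|B_j)\le4\delta$.
\end{proof}

Now let $f$ be any monotone submodular function. For each $Q\in\{1,2,4,\ldots,2^{\lceil\log_2M\rceil}\}$, run the algorithm on the monotone submodular function $f_Q=\min\{f,Q\}/Q$, and return the best of the resulting sets. One choice satisfies $f(\OPT)\le Q<2f(\OPT)$. Its set $S$ has
\begin{equation}\label{eq:scale}
f(S)\ge Qf_Q(S)\ge Q\big(f_Q(\OPT)-4\delta\big)\ge(1-8\delta)f(\OPT).
\end{equation}
We therefore take $\delta=\eps/8$. It remains to supply absorbing algorithms for functions with values in $[0,1]$.

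Consider a knapsack constraint with budget $1$ and costs $c(e)\ge1/k$. A cardinality constraint is the case $c\equiv1/k$. We use the standard \emph{threshold rule}~\cite{BMKK14,NBEBHC16}: add $e$ to $B$ if $f(e|B)>\delta c(e)$. Then $B$ has cost at most $1/\delta$, and so at most $k/\delta$ items. Every item read satisfies $f(e|B)\le\delta c(e)$ from then on, so the rule is $\delta$-absorbing.

\begin{corollary}\label{cor:card}
For monotone submodular functions over sliding windows there is a deterministic $(1-\eps,O(k/\eps^{3/2}))$-approximation with space $O(k\eps^{-5/2}\log M)$ and $O(\eps^{-1}\log M)$ oracle calls per item. Under a knapsack constraint with budget $1$ and costs at least $1/k$, the same resources give value $(1-\eps)f(\OPT)$ at cost $O(\eps^{-3/2})$.
\end{corollary}

A hereditary constraint is a \emph{$p$-system} if, for every set $E$, the sizes of the maximal feasible subsets of $E$ are within a factor $p$ of each other. Intersections of $p$ matroids are examples.

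\begin{corollary}
For a monotone submodular function and a $p$-system whose feasible sets have at most $k$ items, a deterministic sliding window algorithm achieves value $(1-\eps)f(\OPT)$ with a union of $O(p\eps^{-3/2}\log(k/\eps))$ feasible sets. It uses space $O(pk\eps^{-5/2}\log(k/\eps)\log M)$.
\end{corollary}

\begin{proof}
We build an absorbing algorithm from weight classes, as in~\cite{CS14}. Let $B$ be the set of items kept so far, and give an arriving item the weight $w(e)=f(e|B)$. Discard it if $w(e)\le\delta/(2k)$. Otherwise its class is the integer $h$ with $2^{-h-1}<w(e)\le2^{-h}$. There are $O(\log(k/\delta))$ classes, and each has $\ell=\lceil4p/\delta\rceil$ bins. Put $e$ in the first bin of its class that remains feasible, and discard it if there is none.

For a feasible set $A$ of items read, $f(A|B)\le\sum_{e\in A\setminus B}w(e)$. Items of weight at most $\delta/(2k)$ contribute at most $\delta/2$. Let $A_h$ be the discarded items of $A$ in class $h$, and let $B_h$ be the kept items of that class. Each bin $D$ of the class is a maximal feasible subset of $D\cup A_h$, so $|A_h|\le p|D|$. Summing over the bins gives $|A_h|\le(p/\ell)|B_h|$, and hence $w(A_h)\le(2p/\ell)w(B_h)$. Since $w(B)=f(B)-f(\emptyset)\le1$, these items also contribute at most $\delta/2$. Now apply Theorem~\ref{thm:reduction} and~\eqref{eq:scale}.
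\end{proof}

\subsection{Smaller Summaries in Square-Root Space}

The upper bound in Theorem~\ref{thm:main}(b) uses the bidirectional algorithm of Epasto et al.~\cite{ELVZ17} with a lower threshold.

\begin{theorem}\label{thm:block}
For monotone submodular functions there is a deterministic $(1-\eps,8k/\eps)$-approximation with space $O(\sqrt{(Wk/\eps)\log M})$.
\end{theorem}

\begin{proof}
Let $b=\lceil\sqrt{(Wk/\eps)\log M}\rceil$. If $b>W$, store the window. Otherwise cut the stream into blocks of length $b$, and buffer the current block. Let $\delta=\eps/4$. For each $Q$, run the threshold rule for $f_Q$ forward from the start of each block. When a block is complete, also run the rule backward through that block. Drop the sets of a block once the whole block has expired. The space is $b+O((W/b)(k/\eps)\log M)$.

If the window begins at the start of a block, use the forward set of that block. Otherwise it begins inside a complete block. The unexpired part of that block's backward set is an intermediate output of the backward run, and it $\delta$-absorbs the unexpired part of the block. Add the forward set of the next block, if there is one. The union has at most $2k/\delta$ items and $2\delta$-absorbs the window. Conclude as in~\eqref{eq:scale}.
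\end{proof}

\subsection{Non-Monotone Functions}\label{sec:nonmono}

We now prove the first half of Theorem~\ref{thm:nonmono}. Without monotonicity we can use neither truncation nor Lemma~\ref{lem:transfer}. Instead, we make an early set itself redundant given later sets. To prevent additional items from destroying value, we keep several disjoint sets and finish with an exhaustive search, as in Alaluf et al.~\cite{AEFNS22}.

Let $\delta=\eps/7$ and $r=\lceil1/\delta\rceil$. We run one copy of the following procedure on $f/Q$ for each $Q$ as above, and write $f$ for the scaled function. Call a set \emph{full} if its value is at least $1$.

Each checkpoint $t_j$ has disjoint sets $B_j^1,\ldots,B_j^r$, which are initially empty. An arriving item $e$ joins the first $B_j^h$ with $f(e|B_j^h)>\delta/k$, if there is one. We also keep a time $t_0$, initially $0$, and a full \emph{reserve} set when $t_0>0$. To \emph{retire} checkpoint $t_j$ with a full set $R$ means to make $R$ the reserve, set $t_0=t_j$, and delete the checkpoints $t_1,\ldots,t_j$. The set $R$ will always consist of items that arrived at time $t_j$ or later.

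The certificate of $t_j$ consists of disjoint sets $X^1,\ldots,X^r$ and disjoint sets $Y^1,\ldots,Y^r$ such that:
\begin{enumerate}
\item[(i)] the items of each $Y^h$ arrived at time $t_j$ or later;
\item[(ii)] each item $e$ that arrived strictly between $t_{j-1}$ and $t_j$ either belongs to some $X^h$ or satisfies $f(e|X^h)\le\delta/k$ for all $h$;
\item[(iii)] $f(T|Y^h)\le\delta$ for every $h$ and every $T\subseteq X^h\setminus(Y^1\cup\cdots\cup Y^r)$.
\end{enumerate}

On each arrival, add a checkpoint with an empty certificate and give the item to all checkpoints. If some $B_j^h$ is full, retire the latest such checkpoint with that set. Thus every $B_j^h$ has at most $k/\delta+1$ items.

If the number of checkpoints is now $u=2r^2+1$, prune as follows. Start with empty sets $Y^1,\ldots,Y^r$ and scan $j=u,\ldots,1$. If there are $h$ and $T\subseteq B_j^h\setminus(Y^1\cup\cdots\cup Y^r)$ with $f(T|Y^h)>\delta$, add one such $T$ to $Y^h$ and mark $j$. Stop in either of two cases.
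\begin{itemize}
\item The addition makes $Y^h$ full. Then retire $t_j$ with $Y^h$.
\item Two consecutive indices $j$ and $j-1$, with $j<u$, have been left unmarked. Then delete $t_j$, and give $t_{j+1}$ the certificate formed by copies of $X^h=B_{j-1}^h$ and of the current $Y^h$.
\end{itemize}
A set $Y^h$ that is not full has received fewer than $r$ additions. So if the first case never occurs, fewer than $r^2$ indices are marked, and one of the $r^2$ pairs $\{1,2\},\ldots,\{u-2,u-1\}$ is unmarked. Hence the scan always stops and removes a checkpoint.

The new certificate satisfies (i) because only indices greater than $j$ contributed to it. It satisfies (ii) because checkpoint $t_{j-1}$ has read the merged gap, and (iii) because $j-1$ is unmarked. Every set has $O(k/\delta^2)$ items. There are $O(r^3)$ sets, so each copy uses space $O(k/\eps^5)$.

At a query, return the best set of at most $K$ stored items of the window, for a suitable $K=O(k/\eps^2)$. To analyze this, consider the copy in which $1/2<f(\OPT)\le1$. If the window starts at time $t_0$ or earlier, the reserve is good enough. Otherwise let $t_j$ be the first checkpoint in the window, and put $Z^h=X^h\cup Y^h\cup B_j^h$ using its certificate. Each item lies in at most three of the sets $Z^h$. Lemma~\ref{lem:bfns}, applied to $g(Z)=f(\OPT\cup Z)$ and a uniformly random $h$, shows that some $h$ has
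\[
f(\OPT\cup Z^h)\ge(1-3\delta)f(\OPT).
\]
Let $O'$ be the items of $\OPT$ that this copy does not store, let $T$ be the expired items of $X^h$, and let $S=(\OPT\cup Z^h)\setminus(O'\cup T)$. Then $S$ consists of $O(k/\eps^2)$ stored items of the window, and $S\cup T\supseteq Z^h$.

Each item of $O'$ has marginal value at most $\delta/k$ with respect to $X^h$ or $B_j^h$, so $f(O'|S\cup T)\le\delta$. By (i), $T$ is disjoint from $Y^1\cup\cdots\cup Y^r$, and $Y^h\subseteq S$. So (iii) gives $f(T|S)\le\delta$. Therefore
\[
f(S)\ge(1-3\delta)f(\OPT)-2\delta\ge(1-\eps)f(\OPT),
\]
as required.

In the standard streaming model one checkpoint suffices, and the same argument gives $K=O(k/\eps)$. Exponential time cannot be avoided in general: for $k=W$ the problem is unconstrained maximization, where beating $1/2$ takes exponentially many queries~\cite{FMV11}.

\section{Lower Bounds}

\subsection{Hiding a Block}

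As in streaming lower bounds~\cite{FNSZ23,HKMY22}, we hide optimal items among others that look the same on arrival. Here we must also hide \emph{where} they are, because a small part of their block would be an adequate substitute.

Let $n=k-1$. A \emph{group} is a stretch of the stream made of $q$ blocks, each with $b\ge n$ items. Its \emph{secret} is a pair $(i,A)$, where $i\in\{1,\ldots,q\}$ and $A$ is an $n$-subset of block $i$. For a set $S$, let
\[
x=|S\cap(\text{blocks }1,\ldots,i)|,\qquad y=|S\cap(\text{blocks }i+1,\ldots,q)|,\qquad\alpha=|S\cap A|.
\]
Note that $x$ includes the items of $A$. A family of inputs indexed by the secret \emph{hides} the secret if there is a function $f^*$, independent of the secret, such that $f(S)=f^*(S)$ whenever $S$ contains no item later than the group and has $y=0$ or $\alpha=0$.

\begin{lemma}\label{lem:forget}
Fix a deterministic algorithm with space $s$, a family that hides the secret, and $\theta>0$. Say that the algorithm \emph{remembers} if, at the end of the group, it holds an item of $A$ or more than $\theta$ items of block $i$. For a uniformly random secret, it remembers with probability at most $ns/b+s/(q\theta)$. If $b\ge s+n$ and $q\ge s/\theta$, there is a secret for which it does not remember.
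\end{lemma}

\begin{proof}
Run the algorithm with the oracle $f^*$, and let $R_h$ be the items held at the end of block $h$. These sets do not depend on the secret. Until the end of block $i$ every query has $y=0$, so the true run agrees with this run. If $A\cap R_i=\emptyset$, all further queries in the group have $\alpha=0$, so the two runs agree until the group ends. Thus the algorithm remembers only if $A\cap R_i\ne\emptyset$ or $R_q$ has more than $\theta$ items of block $i$. By Markov's inequality these events have probabilities at most $ns/b$ and $s/(q\theta)$.

For the last claim, choose a block $i$ with at most $s/q$ items in $R_q$, and then choose $A$ in that block outside $R_i$.
\end{proof}

\subsection{Monotone Functions}

Call a set function \emph{residual} if it is nonnegative, nonincreasing and supermodular. Equivalently, it is nonnegative and each drop $g(S)-g(S\cup\{e\})$ is nonnegative and nonincreasing in $S\not\ni e$. Sums and nonnegative multiples of residual functions are residual. So are products, because the drop of $gh$ equals
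\[
h(S)\big(g(S)-g(S\cup\{e\})\big)+g(S\cup\{e\})\big(h(S)-h(S\cup\{e\})\big).
\]
Also, $S\mapsto\phi(|S\cap E|)$ is residual if $\phi$ is nonnegative, nonincreasing and convex on $[0,|E|]$.

Set
\[
d=16\eps\le\frac12,\qquad\lambda=\frac n{4d}=\Theta(k/\eps),\qquad\mu=\frac\lambda{\sqrt{2d}}=\Theta(k/\eps^{3/2}),
\]
so that $\mu\ge\lambda$. For a group with a given secret, define
\begin{align*}
U&=d\,e^{-x/\lambda}e^{-y/\mu}\Big(1-\frac\alpha n\Big),\\
P&=e^{-y/\mu}\Big(\frac12e^{-x/\mu}-d\,e^{-x/\lambda}\Big)+e^{-(x+y)/\lambda}\Big(\frac12+\frac{d\alpha}n\Big).
\end{align*}
The term $U$ will be the value that the algorithm misses. It falls quickly with $x$ but slowly with $y$. The term $P$ conceals this difference.

\begin{lemma}\label{lem:gadget}
The functions $U$ and $P$ are residual, with $U(\emptyset)=d$ and $P(\emptyset)=1-d$. If $y=0$ or $\alpha=0$, then $U+P$ depends only on $x+y$.
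\end{lemma}

\begin{proof}
The function $U$ is a product of residual functions. Let $\phi(x)=\frac12e^{-x/\mu}-de^{-x/\lambda}$. For $l=0,1,2$,
\[
(-1)^l\phi^{(l)}(x)=\frac{e^{-x/\mu}}{2\mu^l}-\frac{d\,e^{-x/\lambda}}{\lambda^l}\ge0,
\]
because $\mu\ge\lambda$ and $(\mu/\lambda)^l\le(\mu/\lambda)^2=1/(2d)$. So the first term of $P$ is residual. The second term equals $e^{-(x+y-\alpha)/\lambda}\psi(\alpha/\lambda)$, where $\psi(v)=e^{-v}(2+v)/4$. Here $x+y-\alpha$ counts the items of the group outside $A$. Since $\psi'(v)=-e^{-v}(1+v)/4$ and $\psi''(v)=ve^{-v}/4$, this term is also residual. The values at $\emptyset$ are immediate. Finally,
\[
U+P=\frac12e^{-(x+y)/\mu}+\frac12e^{-(x+y)/\lambda}+\frac{d\alpha}n\,e^{-x/\lambda}\big(e^{-y/\lambda}-e^{-y/\mu}\big),
\]
and the last term vanishes if $y=0$ or $\alpha=0$.
\end{proof}

The case $l=2$ is what limits $\mu$ to order $k/\eps^{3/2}$.

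\paragraph{The instance}
The stream consists of $m$ groups, then one item $z$, and then dummy items on which $f$ does not depend. We require
\begin{equation}\label{eq:fit}
mqb<W\qquad\text{and}\qquad m\le1+\frac{\ln M}{2d}.
\end{equation}
Group $j$ has secret $(i_j,A_j)$ and functions $U_j,P_j$. There is one more secret $J\in\{1,\ldots,m\}$. All secrets are independent and uniform. With $\Pi_j=P_1\cdots P_{j-1}$, define $f=M(1-\Delta)$, where
\[
\Delta=\sum_{j\le J}\Pi_jU_j+\mathbf 1[z\notin S]\Big(\sum_{J<j\le m}\Pi_jU_j+\Pi_{m+1}\Big).
\]
The function $\Delta$ is residual, and $\Delta(\emptyset)=\sum_{j=1}^md(1-d)^{j-1}+(1-d)^m=1$. So $f$ is nonnegative, monotone and submodular.

If $S$ contains no item later than group $j$, the terms of the later groups sum to $\Pi_{j+1}$, and
\[
\Delta(S)=\sum_{l<j}\Pi_lU_l+\Pi_j(U_j+P_j).
\]
By Lemma~\ref{lem:gadget}, the secret of each group is therefore hidden when all other secrets are fixed. Moreover, no query made before $z$ arrives depends on $J$.

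We query the window that starts at the first item of block $i_J$ of group $J$. By~\eqref{eq:fit}, this window contains $z$. Let $w=(1-d)^{J-1}$. A subset $S$ of the window contains no item of the earlier groups, so
\[
f(S)\le Mw\,(1-U_J(S)),
\]
with equality if $z\in S$. The $k$ items $A_J\cup\{z\}$ have value $Mw$ and are optimal. Since $1-d\ge e^{-2d}$, condition~\eqref{eq:fit} gives $1\le Mw\le M$.

If $S$ has $\alpha\le n/2$, $x\le\lambda$ and $y\le\mu$ in group $J$, then $U_J(S)\ge d/(2e^2)>\eps$. Hence a correct output satisfies
\begin{equation}\label{eq:need}
\alpha>n/2\qquad\text{or}\qquad x>\lambda\qquad\text{or}\qquad y>\mu
\end{equation}
in group $J$. In this window, $x$ counts only items of block $i_J$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound in (a) holds by storing the window. Those in (b) and (c) are Theorem~\ref{thm:block} and Corollary~\ref{cor:card}. For the lower bounds, take an algorithm with space $s\ge1$. It succeeds with probability at least $2/3$ on our random instance. We bound this probability for each fixed choice of its random bits.

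\smallskip
(a) Let $K\le\lambda$, and take $m=q=1$ and $b=W-1$. By~\eqref{eq:need}, the algorithm must hold more than $n/2$ items of $A_1$ at the end of the block. Its run up to that point is independent of $A_1$, so it holds at most $ns/b$ of them in expectation. Thus $2/3\le2s/b$, and $s\ge(W-1)/3$.

\smallskip
(b) Let $K\le\mu$, so that the third alternative in~\eqref{eq:need} is impossible. Take $m=1$, $b=4ns$ and $q=\lceil4s/\lambda\rceil$. If $qb<W$, then Lemma~\ref{lem:forget} with $\theta=\lambda$ bounds the success probability by $1/2$. Hence
\[
W\le4ns(4s/\lambda+1)=O(\eps s^2+ks).
\]
This gives $s=\Omega(\min\{\sqrt{W/\eps},W/k\})$, which is $\Omega(\sqrt{W/\eps})$ by the assumption on $W$.

For a deterministic algorithm take $b=s+n$ and $q=\lceil s/\lambda\rceil$ instead. The last claim of Lemma~\ref{lem:forget} forces $(s+n)(s/\lambda+1)\ge W$. Since $n\le2\lambda$, we get $s\ge\sqrt{W\lambda}-2\lambda=\Omega(\sqrt{Wk/\eps})$.

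\smallskip
(c) Let $K$ be arbitrary. Take $m=1+\lfloor(\ln M)/(2d)\rfloor=\Theta(\eps^{-1}\log M)$, and suppose that $s\le m\mu/8$. Again take $b=4ns$ and $q=\lceil4s/\lambda\rceil$. Then
\[
mqb=O\big(m(\eps s^2+ks)\big)=O(k^2\eps^{-5}\log^3M),
\]
so~\eqref{eq:fit} holds when $C$ is large enough. Condition on $J$ and on the secrets of the other groups. By Lemma~\ref{lem:forget}, the probability that one of the first two alternatives in~\eqref{eq:need} holds is at most $1/2$.

The items held just before $z$ arrives do not depend on $J$. So the expected number of them in group $J$ is at most $s/m$, and the third alternative has probability at most $s/(m\mu)\le1/8$. The total is less than $2/3$, a contradiction. Hence $s>m\mu/8=\Omega(k\eps^{-5/2}\log M)$.
\end{proof}

\subsection{Non-Monotone Functions}

We prove the second half of Theorem~\ref{thm:nonmono}. The stream consists of one group with $L=qb$ items, then $z$, and then dummy items. We reset the parameters to
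\[
d=4\eps\le\frac18,\qquad\lambda=\frac n{12d},\qquad\gamma=\frac d\lambda=\frac{12d^2}n,\qquad b=4ns,\qquad q=\Big\lceil\frac{24s}\lambda\Big\rceil.
\]
Then $L=O(s^2+ks)$, so $L<W$. Also $L/\lambda=O(s^2)$, so $\Lambda=5+4\ln(1+L/\lambda)$ is $O(\log s)$.

Write $v=x+y$, $u=x-\alpha$, $a=\alpha/n$ and $D=v+\lambda$. Define $g$ on $[0,L]$ by $g(0)=0$ and
\[
g'(v)=\frac{3d}ne^{-v/\lambda}+4\gamma\ln\frac{L+\lambda}{v+\lambda}+5\gamma,
\]
and put
\[
H(x,y)=d(1-e^{-y/\lambda})-\frac{2\gamma xy}D.
\]
The objective is
\[
f(S)=\begin{cases}F_0=g(v)+aH(x,y)&\text{if }z\notin S,\\ F_1=1+(1-a)(3\gamma u-d)&\text{if }z\in S.\end{cases}
\]
Since $H(x,0)=0$, this family hides the secret, with $f^*(S)=g(|S|)$.

\begin{lemma}
The function $f$ is nonnegative and submodular.
\end{lemma}

\begin{proof}
We have $F_0\ge5\gamma v-2\gamma x\ge0$ and $F_1\ge1-d>0$. The variables $u,y,\alpha$ count items in disjoint classes. Regard them as real variables on the corresponding box. It suffices to show that all second partial derivatives of $F_0$ and $F_1$, including the unmixed ones, are nonpositive, and that $\nabla F_0\ge\nabla F_1$. The first condition makes $F_0$ and $F_1$ submodular, and the second makes the marginal value of $z$ nonincreasing.

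Direct differentiation gives
\begin{align*}
H_x&=-\frac{2\gamma y(y+\lambda)}{D^2},&H_y&=\gamma e^{-y/\lambda}-\frac{2\gamma x(x+\lambda)}{D^2},\\
H_{xx}&=\frac{4\gamma y(y+\lambda)}{D^3},&H_{yy}&=-\frac\gamma\lambda e^{-y/\lambda}+\frac{4\gamma x(x+\lambda)}{D^3},
\end{align*}
and $H_{xy}=-2\gamma(2xy+\lambda D)/D^3$. So $-2\gamma\le H_x\le0$ and $H_y\ge-2\gamma$, and every second partial derivative of $H$ is at most $4\gamma/D$.

We also have $H_y\le3\gamma e^{-v/\lambda}$. For $x\le\lambda$ this follows from $e^{-y/\lambda}\le3e^{-v/\lambda}$. For $x\ge\lambda$, the ratio $x(x+\lambda)/D^2$ is nondecreasing in $x$, so it is at least $\frac12(1+y/(2\lambda))^{-2}\ge\frac12e^{-y/\lambda}$. Thus $H_y\le0$ in that case.

Each second partial derivative of $F_0$ in $(u,y,\alpha)$ is a sum of three terms: $g''(v)$, then $a$ times a second partial derivative of $H$, and then one of $0$, $H_x/n$, $2H_x/n$, $H_y/n$. The sum is nonpositive because
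\[
-g''(v)=\frac{4\gamma}D+\frac{3\gamma}ne^{-v/\lambda}.
\]
The only nonzero second partial derivative of $F_1$ is $\partial_u\partial_\alpha F_1=-3\gamma/n$.

For the gradients, $\partial_uF_0\ge3\gamma\ge\partial_uF_1$ and $\partial_yF_0\ge3\gamma\ge\partial_yF_1$. Finally, using $e^{-v/\lambda}\ge e^{-y/\lambda}-x/\lambda$ and $\alpha\le n$,
\begin{align*}
\partial_\alpha F_0=g'(v)+aH_x+\frac Hn
&\ge3\gamma+\frac{de^{-v/\lambda}+d(1-e^{-y/\lambda})-2\gamma x}n\\
&\ge3\gamma+\frac{d-3\gamma x}n\ \ge\ \frac{d-3\gamma u}n=\partial_\alpha F_1.\qedhere
\end{align*}
\end{proof}

Suppose that $k\le K\le1/(4\gamma\Lambda)$. For $v\le K$ we then have
\[
g(v)\le3d\lambda/n+K\gamma\Lambda\le1/2.
\]
Query the window that starts at the first item of block $i$. It contains $A\cup\{z\}$, which has value $1$. On sets of at most $k$ items, $F_0\le1/2+d$ and $F_1\le1+3\gamma n\le2$. So $1\le f(\OPT)\le M$.

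By Lemma~\ref{lem:forget} with $\theta=\lambda/6$, with probability at least $1/2$ the output $S$ has $\alpha=0$ and $x\le\lambda/6$. In that event, $f(S)=g(v)\le1/2$ if $z\notin S$, and $f(S)\le1-d/2=1-2\eps$ if $z\in S$. Either way the algorithm fails. Therefore
\[
K>\frac1{4\gamma\Lambda}=\Omega\Big(\frac k{\eps^2\log s}\Big),
\]
which completes the proof of Theorem~\ref{thm:nonmono}.

\section{Applications}

\subsection{Submodular Cover}

Given a monotone submodular $f$ and a target $Q$, let $k^*\geq 1$ be the least size of a subset of the window with value at least $Q$. We want value $(1-\eps)Q$ from at most $\beta k^*$ items. In the standard streaming model, $\beta=2/\eps$ is achievable~\cite{NBEBHC16}.

\begin{corollary}
Suppose that $k^*\le k$, where $k\ge2$ is known. Over sliding windows, $\beta=O(\eps^{-3/2})$ is achievable deterministically in space $O(k/\eps^{5/2})$. For a suitable constant $c>0$ and all sufficiently large $W$, achieving $\beta\le c\,\eps^{-3/2}$ requires space $\Omega(\sqrt{W/\eps})$.
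\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg:reduction} on $f_Q$ with $\delta=\eps/4$, once for each cardinality bound $k'=1,2,4,\ldots,2^{\lceil\log_2k\rceil}$. Return the smallest output of value at least $(1-\eps)Q$. The run with $k^*\le k'<2k^*$ qualifies, and the space bounds form a geometric series. For the lower bound, use the instance in the proof of Theorem~\ref{thm:main}(b) with $Q=M$. There $k^*\le k$, so the output has at most $\beta k\le\mu$ items.
\end{proof}

\subsection{Active Set Selection}

For a positive definite kernel $\mathcal K$, the informative vector machine~\cite{LSH03} scores a set by the monotone submodular function $f(S)=\frac12\log\det(\mathbf I+\sigma^{-2}\mathcal K_S)$, where $\mathcal K_S$ is the kernel matrix of $S$. This is one of the motivating objectives of~\cite{CNZ16}. If $\mathcal K(x,x)=1$ for all $x$, as for the Gaussian kernel, then all singletons have the same value. After scaling we may take $M=k$. Corollary~\ref{cor:card} then maintains $O(k/\eps^{3/2})$ recent points that carry a $1-\eps$ fraction of the information of the best $k$ recent points. It stores $O(k\eps^{-5/2}\log k)$ points, regardless of the window length and the dimension.

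\paragraph{What remains open}
Our hard instances are general submodular functions, so particular classes such as this one may admit smaller summaries. We have also not closed the factor $\log s$ in Theorem~\ref{thm:nonmono}, nor the factor $\sqrt{k\log M}$ in Theorem~\ref{thm:main}(b), which is $\sqrt{\log M}$ for deterministic algorithms.

\end{document}
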